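# Lending Confidence Machine: Exact Type-wise Validity with a Slow Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Mondrian Confidence Machine (MCM) errs with exactly the prescribed probability, given the current type and all earlier types and errors. When labels arrive with delay $D$, it keeps this property by dividing the data among $D$ separate predictors. We extend its validity theorem to arbitrary schedules of labels and to a larger class of predictors, and we show that the factor $D$ can usually be removed. With $K$ types and a fixed strangeness measure, the loss of MCM over $N$ trials, relative to the ideal predictor, is asymptotically $KD\ln N$. Ours is $K\ln N$, which is optimal even without delay. This holds also for delays that grow as a small power of the trial number. The loss bound needs a linear independence condition that is generic in classification; validity needs only i.i.d. data. Conversely, when the objects are independent of the types and of the ideal p-values, no exactly valid predictor improves on $KD\ln N$. We also determine the schedules under which exact validity is compatible with vanishing average loss.

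## Contents

1. Introduction
2. Type-wise region predictors with a teacher
3. Lending Confidence Machine
4. Special cases
5. Conclusion

Appendices A–C: Proofs of Theorems 1–3

## 1 Introduction

The subject of this paper is on-line prediction with confidence when the true labels arrive late. The examples are i.i.d., each belongs to one of $K$ types, and for each new object we must output a set of labels. Given significance levels $\delta_1,\dots,\delta_K$, we ask two things of a predictor:

- it should be *exact*: given that the current type is $k$, and given all earlier types and errors, it errs with probability $\delta_k$, whatever the distribution of the examples;
- subject to this, its regions should be close to those we would use if the distribution were known.

Vovk, Lindsay, Nouretdinov and Gammerman [17, Theorem 1] proved that every MCM is exact (see also [16]). For a constant delay $D$ they treat the residue classes of trials modulo $D$ separately [17, §4.5], so each prediction rests on a fraction $1/D$ of the data. Simply using all the disclosed labels destroys exactness, because predictions that share a calibration set have positively correlated errors [2, 3].

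Later work on slow and lazy teachers uses the data more fully, but controls only the long-run frequency of errors [13, 11, 16]. The same is true of adaptive conformal inference with delayed feedback [7]. Other extensions of the theorem concern overlapping types [4, 1], selected examples [19] and weighted p-values [12], and do not treat delays. The cost of enforcing long-run coverage is studied in [6]. To our knowledge, splitting the calibration data has remained the only known way to be exact under delay, and it was not known whether the factor $D$ is necessary.

We introduce the Lending Confidence Machine (LCM) and prove three results.

- Every LCM is exact for every schedule of labels (Theorem 1). The theorem of [17] is a special case.
- If the objects are *informative*, a suitable LCM has the same asymptotic loss as MCM without delay, including the constant (Theorem 2). This is the main result.
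- No exact predictor does better. If the objects say nothing about the errors, the factor $D$ cannot be avoided (Theorem 3).

The idea behind Theorem 2 is that an object whose label is still unknown already carries evidence about whether we have erred on it. We turn this evidence into an exactly unbiased *witness* of the error. Small and rare changes of the significance level, driven by the witnesses, then cancel all the dependence caused by sharing a calibration set.

Several ingredients are borrowed. Theorem 1 rests on the completeness of order statistics [8]; see [14] for its role in conformal prediction. The witness is related to unbiased correction of label noise [10]. Mixing a nearly correct procedure with a rare corrective one is familiar from perfect sampling [5]. Theorem 3 is an argument of Cramér–Rao type. A contrast between multiplicative and additive prices of delay is known for regret in on-line learning [18, 9], where there is no validity constraint.

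## 2 Type-wise region predictors with a teacher

The examples $z_n=(x_n,y_n)\in\mathbf Z=\mathbf X\times\mathbf Y$ are drawn independently from a distribution $P$. The $\sigma$-algebra of $\mathbf X$ is countably generated, and all functions below are measurable.

As in [17], a *taxonomy* is a function $\kappa:\mathbb N\times\mathbf Z\to\{1,\dots,K\}$ such that each $\kappa^{-1}(k)$ is a rectangle. We denote the side of this rectangle in $\mathbf Z$ by $\mathbf Z_k$. The type of trial $n$ is $k_n=\kappa(n,z_n)$. Given all the types, the examples are independent and $z_n$ has distribution $P_{k_n}$, where $P_k=P(\cdot\mid\mathbf Z_k)$. We fix $\delta_k\in(0,1)$ and put $\sigma_k^2=\delta_k(1-\delta_k)$.

A *teacher* is a known function $r$ with $r(n)\in\{n+1,n+2,\dots,\infty\}$. The label $y_n$ may be used from trial $r(n)$ onwards. The ideal teacher has $r(n)=n+1$, and *delay $D$* means $r(n)=n+D$. The set of trials *pending* at $t$, and their number, are
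$$\Pi_t=\{n\le t: r(n)>t\},\qquad b_t=|\Pi_t|.$$

At trial $n$ a *predictor* outputs a region $\Gamma_n\subseteq\mathbf Y$. It may use $x_1,\dots,x_n$, the disclosed labels, and random numbers independent of the examples. Put $e_n=\mathbf 1\{y_n\notin\Gamma_n\}$. The predictor is *exact* if, for all $P$ and $n$,
$$\Pr(e_n=1\mid k_1,e_1,\dots,k_{n-1},e_{n-1},k_n)=\delta_{k_n}.\tag{1}$$
The conditioning includes the types and errors of pending trials, which the predictor may not know.

Whenever we discuss performance, $\kappa$ does not depend on $n$ and a strangeness measure $s:\mathbf Z\to\mathbb R$ is fixed. Call $P$ *regular* if every $q_k=P(\mathbf Z_k)$ is positive and $s$ has no atoms under any $P_k$. The *ideal p-value* and the *ideal error* of an example $z$ of type $k$ are
$$u(z)=P_k\{z':s(z')>s(z)\},\qquad e^*(z)=\mathbf 1\{u(z)\le\delta_k\}.$$
We charge each disagreement with the ideal predictor by its distance from the ideal boundary:
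$$\ell_n=\frac{2\,|u(z_n)-\delta_{k_n}|}{\sigma_{k_n}^2}\,\mathbf 1\{e_n\ne e^*(z_n)\},\qquad \operatorname{Loss}_N=\sum_{n=1}^N\mathbb E\,\ell_n.$$

This loss measures excess size. Suppose the labels have a positive conditional density $\pi(y\mid x)$ with respect to a measure $\nu$, and take $s=-\pi$. On type $k$ we then have $1/\pi=g_k(u)$ with $g_k$ nonincreasing. Since $\mathbb E\,\nu(\Gamma_n)=\mathbb E[(1-e_n)/\pi(y_n\mid x_n)]$, the expected size of an exact predictor's region exceeds that of the ideal region by
$$\mathbb E\bigl[\,|g_{k_n}(u(z_n))-g_{k_n}(\delta_{k_n})|\,\mathbf 1\{e_n\ne e^*(z_n)\}\bigr].$$
This is within constant factors of $\mathbb E\ell_n$ when the slopes of the $g_k$ are bounded away from zero and infinity.

Two classes of regular distributions will be important.

- $P$ is *informative* if the $2K$ measures on $\mathbf X$
$$C\mapsto P\{x\in C,\ \kappa(z)=k,\ e^*(z)=b\},\qquad k\le K,\ b\in\{0,1\},\tag{2}$$
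are linearly independent.
- $P$ is *blind*, with constant $\Lambda$, if $(\kappa(z),e^*(z))$ is independent of $x$ and $u(z)$ has conditional density at most $\Lambda$ given $(x,\kappa(z))$.

For $K=1$, being informative just means that $e^*(z)$ is not independent of $x$.

## 3 Lending Confidence Machine

A *block* is a finite interval of trials, and a *stock* is a finite list of labelled examples with their types. A *block rule* predicts the trials of a block using only a stock, the objects and labels of that block as they become available, and its own random numbers.

We call a block rule *exact* if the following holds for every assignment of types to the stock and the trials, and for all distributions $P_k$ on $\mathbf Z_k$. When all these examples are independent, each with the distribution of its type, the errors in the block are independent and have probabilities $\delta_{k_n}$.

An *LCM* divides the trials into blocks and has an exact rule for each. It keeps a library of cells. Cell $n$ has the permanent type $k_n$ and initially contains $z_n$. The shelf is empty at first, and each block is handled as follows.

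1. At its first trial, the block borrows some cells from the shelf. The choice may depend on the data only through the types of the disclosed examples.
2. The block rule is run with the contents of these cells as its stock.
3. Once all labels of the block are disclosed, the contents of the borrowed cells and of the block's own cells are permuted uniformly at random within each type. All these cells are then put on the shelf.

Later blocks may start while earlier ones are waiting for step 3.

**Theorem 1.** *For every taxonomy and every teacher, every LCM is exact. Moreover, given all the types, the errors are independent, and the stock and the examples of any one block are independent with the distributions $P_k$ of their types.*

The strong law of large numbers gives the following.

**Corollary 1.** *Almost surely, the frequency of errors of an LCM on each type $k$ that occurs infinitely often tends to $\delta_k$.*

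Our block rules are built from the usual smoothed rank test, which we call the *basic rule*. Compare examples by $s$, breaking ties by independent uniform numbers attached to them. Given $m$ calibration examples of type $k$ and a level $t\in[0,1]$, put $J=\lfloor t(m+1)+\tau\rfloor$ with $\tau$ uniform on $[0,1)$. Exclude a candidate $(x_n,y)$ of type $k$ if fewer than $J$ calibration examples are stranger than it.

The probability integral transform turns the examples of type $k$ into independent uniform variables. An error occurs when the new variable is below $V$, the $J$th smallest of the $m$ calibration variables ($V=0$ if $J=0$, and $V=1$ if $J=m+1$). The distribution of $V$ does not depend on $P$ (cf. [15]). The moments of the beta distribution give
$$\mathbb EV=t,\qquad \operatorname{Var}V=\frac{t(1-t)}{m+2}+\frac{\operatorname{Var}J}{(m+1)(m+2)}\le\frac1{4(m+1)}.\tag{3}$$
For regular $P$, the expected loss on an example of type $k$ is
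$$\sigma_k^{-2}\,\mathbb E(V-\delta_k)^2,\qquad\text{which equals } \frac1m+O(m^{-2})\text{ when }t=\delta_k.\tag{4}$$

**Theorem 2.** *Suppose that $r(n)-n\le Cn^{1/20}$ for some $C$ and all $n$. There is an LCM, not depending on $P$, such that for every informative $P$*
$$\operatorname{Loss}_N=(K+o(1))\ln N.$$
*If the teacher has delay $D$, the same machine satisfies $\operatorname{Loss}_N\le(KD+o(1))\ln N$ for every regular $P$.*

The next theorem shows that neither constant can be improved by any exact predictor.

**Theorem 3.** *Let $P$ be regular and $\gamma=\max_k(q_k\sigma_k^2)^{-1/2}$. For every teacher, every exact predictor and every $t$:*

*(a) $\mathbb E\ell_t\ge K/(\sqrt t+\gamma)^2$, and hence $\operatorname{Loss}_N\ge K\ln N-O(1)$;*

*(b) if $P$ is blind with constant $\Lambda$, then*
$$\sum_{n\in\Pi_t}\mathbb E\ell_n\ \ge\ \frac{K\,b_t^2}{\Lambda\,(\sqrt t+\gamma\sqrt{b_t})^2}.\tag{5}$$

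## 4 Special cases

### 4.1 Mondrian Confidence Machine

Take the ideal teacher and blocks of one trial, each borrowing the whole shelf. As the block rule, use the MCM formula with any Mondrian strangeness measure. This rule is exact because the strangeness values within the current type are exchangeable. Its output is unaffected by type-preserving permutations of the stock, so the resulting LCM is the MCM. Thus Theorem 1 contains [17, Theorem 1].

For delay $D$, the MCM refines the taxonomy by $n\bmod D$. By (4), each of the $KD$ resulting classes contributes $\ln N+O(1)$ to the loss. Its loss is therefore $KD\ln N+O(1)$ for every regular $P$.

### 4.2 Classification with a slow teacher

**Proposition 1.** *Let $\mathbf Y$ be finite and $P$ regular. Suppose that for every nonzero $v\in\mathbb R^{\mathbf Y}$ we have $\sum_yv_yP(y\mid x)\ne0$ almost surely. Then $P$ is informative.*

*Proof.* Suppose a combination of the measures (2), with coefficients $c(k,b)$, vanishes. Its density with respect to the distribution of $x$ is $\sum_yv_y(x)P(y\mid x)$, where $v_y(x)=c(\kappa(x,y),e^*(x,y))$. The vector $v(x)$ takes finitely many values, so the hypothesis forces $v(x)=0$ almost surely. Every pair $(k,b)$ has positive probability, and therefore $c=0$. ∎

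For binary labels the hypothesis says only that $P(1\mid x)$ has no atoms. Under it, Theorem 2 improves on MCM by the full factor $D$. This applies to class-conditional and attribute-conditional inference alike.

### 4.3 Regression with independent noise

Let $y=f(x)+\eta$ with continuous noise $\eta$ independent of $x$. Take $s=|y-f(x)|$, and let the types, each of positive probability, be determined by $\eta$. Then $P$ is blind with $\Lambda=1$.

Under delay $D$ we have $b_t=D$ for $t\ge D$, and each trial belongs to $D$ of the sets $\Pi_t$. Summing (5) over $t$ gives the following.

**Corollary 2.** *Under delay $D$, every exact predictor has $\operatorname{Loss}_N\ge(KD/\Lambda)\ln N-O(1)$ for every blind $P$.*

So in this example the construction of [17] is asymptotically optimal, as is the machine of Theorem 2.

Growing delays separate the two classes further. Let $r(n)=n+\lceil n^{1/20}\rceil$. Summing (5) over $N/2\le t\le N$ shows that the loss is at least of order $N^{1/20}$ for blind $P$. For informative $P$ it can still be $(K+o(1))\ln N$.

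### 4.4 Lazy teacher

We now allow any teacher, including one who withholds some labels forever.

**Corollary 3.** *Suppose that at least one blind distribution exists. There is an exact predictor with $\operatorname{Loss}_N=o(N)$ for every regular $P$ if and only if $b_t=o(t)$.*

*Proof.* Since $b_t\le t$, inequality (5) gives $\operatorname{Loss}_t/t\ge K(b_t/t)^2/(\Lambda(1+\gamma)^2)$. This proves necessity.

For sufficiency, use blocks of one trial and the basic rule at levels $\delta_k$. Let $R_t^k$ be the number of examples of type $k$ disclosed by trial $t$. Trial $t$ borrows $\lfloor\sqrt{R_t^k/(2b_t)}\rfloor$ cells of type $k$.

The shelf always has enough cells. Indeed, if $n$ is the $j$th oldest element of $\Pi_t$, then $b_n\ge j$ and $R_n^k\le R_t^k$. The total demand of $\Pi_t$ is therefore at most
$$\sum_{j\le R_t^k/2}\sqrt{R_t^k/(2j)}\le R_t^k.$$
If $b_t=o(t)$, then $R_t^k/b_t\to\infty$ almost surely. Hence $\mathbb E\ell_t\to0$ by Theorem 1, (4) and bounded convergence. ∎

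This machine does not need to know the schedule in advance, and its regions are nested in $\delta$. The criterion is much stricter than the one for long-run calibration in probability, where it suffices that the trials $n_1<n_2<\cdots$ with feedback satisfy $n_{j+1}/n_j\to1$ [11].

## 5 Conclusion

Exact type-wise validity can be kept under any teacher. For informative distributions, a constant or slowly growing delay has asymptotically no price. For blind ones, the price is proportional to the delay.

Theorem 2 has limitations. It is asymptotic and concerns a fixed strangeness measure. Its machine is built for one vector of significance levels, so its regions need not be nested in $\delta$. We have not optimized the exponent $1/20$, and we have not found the optimal constant for distributions that are neither informative nor blind with $\Lambda=1$.

## A Appendix: Proof of Theorem 1

Condition on all the types. The set of cells used by each block is then fixed.

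**One block.** Let $Z$ list the stock and the block's examples, and suppose they are independent with the distributions of their types. Let $e$ be the vector of errors, and let $Z'$ be the permuted list produced by step 3. Clearly $Z'$ has the same distribution as $Z$. We claim that $Z'$ is independent of $e$.

Fix a binary vector $a$. By exactness, $p_a=\Pr(e=a)$ does not depend on $(P_k)$. Let $f(z)$ be the probability, over the rule's random numbers, that $e=a$ on input $z$. Let $\bar f$ be the average of $f$ over type-preserving permutations. Then $\mathbb E[\bar f(Z)-p_a]=0$ for all $(P_k)$.

Fix a list $z$, and let each $P_k$ put masses $\theta_i$ on its entries of type $k$. The last expectation becomes a polynomial in $\theta$, homogeneous in the variables of each type. It vanishes on a product of simplices, and hence identically. Its coefficient of $\prod_i\theta_i$ is a positive multiple of $\bar f(z)-p_a$. Thus $\bar f\equiv p_a$. For every bounded $g$,
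$$\mathbb E[\mathbf 1\{e=a\}g(Z')]=\mathbb E[\bar f(Z)g(Z)]=p_a\,\mathbb Eg(Z),$$
which proves the claim.

**All blocks.** If two blocks use a common cell, the earlier completes step 3 before the later starts. The stocks and errors are therefore unchanged if we execute the blocks one after another, each together with its permutation. This also covers a block that never completes step 3, since its cells are not used again.

We show by induction that, after any number of blocks in this execution:

- the contents of all cells are independent, with the distributions of their types;
- these contents are independent of the errors so far;
- those errors are independent, with probabilities $\delta_{k_n}$.

This holds initially. The input of the next block is independent of the other cells and of the earlier errors. So the exactness of its rule and the claim above preserve all three properties.

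This proves the second assertion of the theorem. Averaging over the future types gives (1). ∎

## B Appendix: Proof of Theorem 2

By Theorem 3(a), only the upper bounds need proof. For a block starting at trial $n\ge3$, put
$$L=\lceil n^{1/8}\rceil,\quad M=\lceil n^{2/7}\rceil,\quad \varepsilon=n^{-1/7},\quad W=\frac{2\,(1+(2K)!\ln n)}{\min_k\sigma_k^2}.$$
Asymptotic notation refers to $n\to\infty$, with $P$, $\kappa$, $s$, $\delta$ and $r$ fixed. We repeatedly use the fact that the loss of one trial is bounded.

### B.1 The lane rule

Let $d$ be the largest value of $r(i)-i$ in the block, and suppose the stock has $m_k$ examples of type $k$. Divide the trials into $d$ lanes by their residues modulo $d$. Give each lane $\lfloor m_k/d\rfloor$ stock examples of type $k$. Each trial uses the basic rule at levels $\delta_k$, calibrated on its lane's stock and on the earlier examples of its lane, all of which are disclosed.

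The lanes are independent, and so are the successive ranks in an i.i.d. sequence without ties. Hence this rule is exact. By (4), its expected loss on type $k$ is at most $(1+o(1))d/m_k$ per trial when $m_k/d\to\infty$.

### B.2 Witnesses

Fix a countable algebra that generates the $\sigma$-algebra of $\mathbf X$. Enumerate all vectors $\psi=(\mathbf 1_{C_1},\dots,\mathbf 1_{C_{2K}})^\top$ with the $C_i$ in this algebra.

A *rehearsal of type $k$* takes $M+1$ stock examples of type $k$. It applies the basic rule at level $\delta_k$, calibrated on the first $M$, to the last one, and records that example's object $x$ and error $e$. Define
$$\alpha_k=\mathbb E\,\psi(x),\qquad\beta_k=\mathbb E[e\,\psi(x)],\qquad A(\psi)=(\alpha_1,\dots,\alpha_K,\beta_1,\dots,\beta_K).$$

An *estimate* $\hat A$ of this square matrix replaces each column by an average over $M^2$ rehearsals. All the rehearsals use disjoint examples. The columns of $\hat A$ are independent and unbiased, so multilinearity gives
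$$\mathbb E\det\hat A=\det A,\qquad \mathbb E\operatorname{adj}\hat A=\operatorname{adj}A,\tag{6}$$
where $\operatorname{adj}$ denotes the adjugate.

The *pilot* uses one such set of rehearsals to compute estimates $\hat A_0(\psi)$ for the first $\lceil\ln n\rceil$ vectors $\psi$. It *succeeds* if $|\det\hat A_0(\psi)|\ge1/\ln n$ for one of them. In that case we fix the first such $\psi$ and put $h=1/\det\hat A_0(\psi)$. The pilot's examples are not used again within the block. In the rest of B.2 and in B.3 we condition on the pilot.

The *witness rule* predicts one trial, with object $x$, and also outputs numbers $\xi^1,\dots,\xi^K$ without seeing the label. It computes a new estimate $\hat A$ of $A=A(\psi)$ and sets
$$f=1-h\det\hat A,\qquad\zeta=\min(|f|,1/2).$$

- With probability $1-\zeta$, it uses the basic rule at levels $\delta_k$, calibrated on $M$ further examples of each type. It outputs
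$$\xi^k=\frac{h}{1-\zeta}\bigl(\operatorname{adj}(\hat A)\,\psi(x)\bigr)_{K+k}.$$
- With probability $\zeta$, it draws independent bits $\theta_k$ with means $\delta_k$, and excludes the candidates of type $k$ exactly when $\theta_k=1$. It outputs
$$\xi^k=\frac{f\,(\theta_k-\delta_k)}{\zeta\,\sigma_k^2}.$$

**Lemma 1.** *We always have $|\xi^k|\le W$. For all $(P_k)$, if the trial has type $l$ and error $e$, then*
$$\mathbb Ee=\delta_l,\qquad\mathbb E\xi^k=0,\qquad\mathbb E[\xi^k(e-\delta_l)]=\mathbf 1\{k=l\}.$$

*Proof.* Both $\det\hat A$ and the coordinates of $\operatorname{adj}(\hat A)\psi(x)$ are determinants of $2K\times2K$ matrices with entries in $[0,1]$. They are therefore at most $(2K)!$ in absolute value. Also $|h|\le\ln n$, and $|f|/\zeta\le\max(1,2|f|)$ when $\zeta>0$. This gives the bound on $\xi^k$.

Given $\hat A$, both branches err with probability $\delta_l$, and
$$\mathbb E[\xi^k\mid\hat A]=h\bigl(\operatorname{adj}(\hat A)\alpha_l\bigr)_{K+k},\qquad
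\mathbb E[\xi^ke\mid\hat A]=h\bigl(\operatorname{adj}(\hat A)\beta_l\bigr)_{K+k}+f\,\mathbf 1\{k=l\}.$$
These formulas also hold when $\zeta=0$, since then $f=0$. Now apply (6) and $\operatorname{adj}(A)A=(\det A)I$. The first expression has mean $0$. The second has mean $(h\det A+1-h\det A)\mathbf 1\{k=l\}=\mathbf 1\{k=l\}$. ∎

### B.3 The long rule

This rule predicts a block of $L$ trials. If $\varepsilon>\min_k\min(\delta_k,1-\delta_k)$, or if the stock has fewer than $5(L+1)M^3$ examples of some type, it uses the lane rule. Otherwise it runs the pilot. If the pilot fails, it uses the lane rule on the remaining stock. If the pilot succeeds, it chooses at random among the procedures below.

**Sharing.** Use the basic rule at levels $\delta_k$ for the whole block, calibrated on all the remaining stock, with one draw of $J$ per type. Let $V_1,\dots,V_K$ be the resulting thresholds on the uniform scale.

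A *pattern* $\omega=(S,(l_i)_{i\in S})$ consists of a set $S$ of at least two trials of the block and a type for each of them. Put
$$c_\omega=\mathbb E\prod_{i\in S}(V_{l_i}-\delta_{l_i}).$$
These numbers are known, since they depend only on $\delta$ and the sizes of the calibration sets. Given the thresholds, the errors are independent with probabilities $V_{k_i}$. Under sharing we therefore have $\mathbb Ee_i=\delta_{k_i}$ and, for $|S|\ge2$,
$$\mathbb E\prod_{i\in S}(e_i-\delta_{k_i})=c_{(S,(k_i)_{i\in S})}.\tag{7}$$

**Repair of $\omega=(S,(l_i))$.** Give the trials disjoint parts of the remaining stock. This is possible because the pilot and each trial need at most $5M^3$ examples of each type. Let $j=\max S$.

- Each trial outside $S$ uses the basic rule at levels $\delta_k$, with $M^2$ calibration examples per type.
- Each trial $i\in S\setminus\{j\}$ uses the witness rule and produces the numbers $\xi_i^k$.
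- Trial $j$ uses the basic rule with $M^2$ calibration examples per type. Its level is $\delta_k$ for $k\ne l_j$. For type $l_j$ its level is
$$\delta_{l_j}-\operatorname{sgn}(c_\omega)\,\varepsilon\prod_{i\in S\setminus\{j\}}\frac{\xi_i^{l_i}}{W}\ \in[0,1].$$

No label from the block is used. Under this repair, for every nonempty set $S'$ of trials of the block,
$$\mathbb E\prod_{i\in S'}(e_i-\delta_{k_i})=
\begin{cases}-\operatorname{sgn}(c_\omega)\,\varepsilon\,W^{1-|S|}&\text{if }S'=S\text{ and }k_i=l_i\text{ for all }i\in S,\\0&\text{otherwise.}\end{cases}\tag{8}$$

To check (8), note that the outputs of the trials other than $j$ are independent. This settles the case $j\notin S'$. If $j\in S'$, condition on those outputs. The factor $e_j-\delta_{k_j}$ is then replaced by
$$-\mathbf 1\{k_j=l_j\}\operatorname{sgn}(c_\omega)\,\varepsilon\prod_{i\in S\setminus\{j\}}\xi_i^{l_i}/W,$$
and the expectation factorizes over $i\ne j$. By Lemma 1, an index in exactly one of $S$ and $S'$ contributes $0$. An index in both contributes $\mathbf 1\{k_i=l_i\}/W$.

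**The mixture.** Put
$$\lambda_\omega=|c_\omega|\,W^{|S|-1}/\varepsilon,\qquad\lambda=\sum_\omega\lambda_\omega.$$
The long rule chooses sharing with probability $1/(1+\lambda)$, and the repair of $\omega$ with probability $\lambda_\omega/(1+\lambda)$.

**Lemma 2.** *The long rule is exact.*

*Proof.* Only the case of a successful pilot remains to be checked. Fix the types and a nonempty set $S$ of trials. If $|S|=1$, the mean of $\prod_{i\in S}(e_i-\delta_{k_i})$ is zero under every procedure.

If $|S|\ge2$, let $\omega=(S,(k_i)_{i\in S})$. By (7) and (8), only sharing and the repair of $\omega$ contribute to this mean, and their total is $(c_\omega-c_\omega)/(1+\lambda)=0$.

These products, together with the constant $1$, form a basis for the functions on $\{0,1\}^L$. The errors therefore have the required product distribution. ∎

### B.4 Loss of the long rule

**Lemma 3.** *Let $P$ be regular. Suppose the stock consists of $(q_k+o(1))n$ independent examples from each $P_k$, and the block's examples are drawn independently from $P$. The expected total loss of the long rule is at most $(K+o(1))L/n$ if $P$ is informative. Under delay $D$, it is at most $(KD+o(1))L/n$ otherwise.*

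*Proof.* Since $LM^3=O(n^{55/56})$, the pilot is run for all large $n$, and it leaves $m_k=(q_k+o(1))n$ examples of type $k$.

*The pilot.* Define $A^*(\psi)$ like $A(\psi)$, with $e^*$ in place of $e$. A signed measure that vanishes on the generating algebra is zero. Hence $P$ is informative if and only if $\det A^*(\psi)\ne0$ for some $\psi$.

By (3), the entries of $A(\psi)$ and $A^*(\psi)$ differ by at most $M^{-1/2}$. By Hoeffding's inequality, with probability $1-o(1/n)$ all entries of all the pilot's estimates are within $M^{-1/2}$ of their means. On this event,
$$\det\hat A_0(\psi)=\det A^*(\psi)+O(M^{-1/2})$$
for every $\psi$ examined. So, with probability $1-o(1/n)$, the pilot succeeds if $P$ is informative and fails if it is not. The exceptional event contributes $o(L/n)$ to the loss.

Under delay $D$, the lane rule costs at most $(1+o(1))\sum_kq_kD/m_k=(KD+o(1))/n$ per trial. This proves the second assertion. By (4), sharing costs $(K+o(1))/n$ per trial. It remains to show that the repairs contribute $o(L/n)$.

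*Cost of one repair.* When the pilot succeeds, each witness has
$$\zeta\le\ln n\,\bigl(|\det\hat A_0(\psi)-\det A(\psi)|+|\det\hat A-\det A(\psi)|\bigr).$$
Each estimated entry has standard deviation at most $1/M$. Bounding the first difference by its sum over the $\lceil\ln n\rceil$ candidates for $\psi$ gives
$$\mathbb E[\zeta\,\mathbf 1\{\text{success}\}]=O(\ln^2n/M).$$
By (3) and (4), the expected loss of the repair of $\omega$, on the event of success, is
$$O\!\left(\frac{|S|\ln^2n}{M}+\varepsilon^2+\frac L{M^2}\right)=O(|S|\,\varepsilon^2\ln^2n),\tag{9}$$
uniformly in $\omega$. The weights $\lambda_\omega$ do not depend on the pilot's examples.

*Total weight of the repairs.* Let $T=\sum_k|V_k-\delta_k|$ and $Y=LWT$. For a fixed set $S$, the sum of $|c_\omega|$ over all assignments of types is at most $\mathbb ET^{|S|}$. Therefore
$$\sum_\omega|S|\,|c_\omega|\,W^{|S|}\le\sum_{a\ge2}a\binom La W^a\,\mathbb ET^a\le\mathbb E[Y^2e^Y].$$

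The index $J$ that defines $V_k$ is within $2$ of $\delta_km_k$. Hoeffding's inequality thus gives
$$\Pr(|V_k-\delta_k|>v)\le2\exp\bigl(-2(m_kv-2)^2/m_k\bigr)\qquad(v\ge2/m_k).$$
It follows that each exponential moment of $\sqrt n\,T$ is bounded in $n$. Since $LW\le\sqrt n$ for large $n$, we obtain $\mathbb E[Y^2e^Y]=O(L^2W^2/n)$.

Combining this with (9), the total contribution of the repairs is
$$O\!\left(\frac{L^2W^2}{n\varepsilon}\,\varepsilon^2\ln^2n\right)=\frac Ln\,O(n^{-1/56}\ln^4n)=o(L/n).\qquad∎$$

### B.5 The machine

The first block is $\{1,2\}$ and uses the lane rule with an empty stock. After it, long and short blocks alternate.

- A long block starting at $n$ has $L$ trials and uses the long rule. It borrows all but $\lceil2n/\ln n\rceil$ of the shelved cells of each type, or none if there are fewer.
- A short block starting at $n$ has $\lceil n^{1/18}\rceil$ trials and uses the lane rule. It borrows $\lceil n/\ln n\rceil$ cells of each type, or all that are available.

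By B.1 and Lemma 2, this is an LCM.

Consider a long block starting at a large $n$. With probability $1-o(1/n)$, the number of examples of each type $k$ among the first $n-1$ is within $n^{2/3}$ of $q_kn$. The complementary event contributes $o(L/n)$ to the loss of this block and the next, so assume the counts are in this range.

The preceding short block is longer than the delay of any trial before it. Hence all blocks before that short block have completed step 3, and only $o(n)$ of the first $n-1$ cells are off the shelf. The long block therefore borrows $(q_k+o(1))n$ cells of type $k$. By Theorem 1, Lemma 3 applies to it.

The following short block receives its full request from the cells left behind. It has $O(n^{1/18})$ trials and $O(n^{1/18})$ lanes, so its expected loss is
$$O(n^{1/9}\ln n/n)=o(L/n).$$

Finally, the sum of $L/n$ over the long blocks starting by trial $N$ is at most $(1+o(1))\ln N$. This gives both upper bounds. ∎

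## C Appendix: Proof of Theorem 3

We prove (b) first. Fix $t$ and a type $k$, and write $q,\delta,\sigma,b$ for $q_k,\delta_k,\sigma_k,b_t$. Put
$$\varphi(z)=\mathbf 1\{\kappa(z)=k\}(e^*(z)-\delta),\qquad X_n=\mathbf 1\{k_n=k\}(e_n-\delta).$$
By (1), under every distribution the $X_n$ have mean zero and are pairwise orthogonal. Only these two consequences of exactness will be used.

For $|\theta|<1$, the measure $(1+\theta\varphi)P$ is a probability distribution. So for $n\le t$ the polynomial $\mathbb E[X_n\prod_{i\le t}(1+\theta\varphi(z_i))]$ vanishes. Its linear coefficient gives
$$\mathbb E\Bigl[X_n\sum_{i\le t}\varphi(z_i)\Bigr]=0.\tag{10}$$

Let $\mathcal F$ be generated by the predictor's random numbers, the objects $x_1,\dots,x_t$, and the labels disclosed by trial $t$. Given $\mathcal F$, the pending labels are independent, and for $n\in\Pi_t$ the variable $X_n$ depends only on $y_n$. Blindness gives $\mathbb E[\varphi(z_n)\mid\mathcal F]=0$ for $n\in\Pi_t$.

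For $n\in\Pi_t$ put $F_n=\mathbb E[X_n\mid\mathcal F]$. Let $U$ be the sum of $\varphi(z_i)$ over the disclosed examples. Then $\mathbb EU^2\le tq\sigma^2$. Conditional independence and (10) yield
$$\mathbb E[F_nF_{n'}]=0\quad(n\ne n'),\qquad\mathbb E[F_nU]=-\mathbb E[X_n\varphi(z_n)].\tag{11}$$

We next relate $F_n$ to the loss. We have $F_n=F_n^+-F_n^-$, where
$$F_n^+=\Pr(k_n=k,\ e_n=1,\ e^*(z_n)=0\mid\mathcal F),\qquad F_n^-=\Pr(k_n=k,\ e_n=0,\ e^*(z_n)=1\mid\mathcal F).$$
Given $\mathcal F$, the distribution of $u(z_n)$ restricted to $\{k_n=k\}$ has density at most $q\Lambda$. Each of the two events above lies on one side of $u=\delta$. The conditional integral of $|u(z_n)-\delta|$ over it is therefore at least
$$\int_0^\infty(F_n^\pm-q\Lambda v)_+\,dv=\frac{(F_n^\pm)^2}{2q\Lambda}.$$
Consequently
$$v_n:=q\Lambda\sigma^2\,\mathbb E[\ell_n\mathbf 1\{k_n=k\}]\ \ge\ \mathbb E[(F_n^+)^2+(F_n^-)^2]\ \ge\ \mathbb EF_n^2.$$
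In particular $\mathbb EF_n^\pm\le\sqrt{v_n}$, and so
$$\mathbb E[X_n\varphi(z_n)]=q\sigma^2-\delta\,\mathbb EF_n^+-(1-\delta)\,\mathbb EF_n^-\ge q\sigma^2-\sqrt{v_n}.$$

Let $v=\sum_{n\in\Pi_t}v_n$. Summing over $\Pi_t$, and using (11) and the Cauchy–Schwarz inequality, we obtain
$$bq\sigma^2-\sqrt{bv}\ \le\ -\mathbb E\Bigl[U\sum_{n\in\Pi_t}F_n\Bigr]\ \le\ \sqrt{tq\sigma^2\,v}.$$
Solving for $v$ gives
$$\sum_{n\in\Pi_t}\mathbb E[\ell_n\mathbf 1\{k_n=k\}]\ge\frac{b^2}{\Lambda\bigl(\sqrt t+\sqrt{b/(q\sigma^2)}\bigr)^2}.$$
Summing over $k$ proves (b).

For (a), replace $\Pi_t$ by $\{t\}$, let $\mathcal F$ be generated by the random numbers and $z_1,\dots,z_{t-1}$, and put $U=\sum_{i<t}\varphi(z_i)$. The whole example $z_t$ is now independent of $\mathcal F$. The same argument therefore applies to every regular $P$, with $b=\Lambda=1$, and gives $\mathbb E\ell_t\ge K/(\sqrt t+\gamma)^2$. The bound on $\operatorname{Loss}_N$ follows from $(\sqrt t+\gamma)^{-2}\ge t^{-1}-2\gamma t^{-3/2}$. ∎
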